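# Conditional MMD Flows Can Sample the Prior Instead of the Posterior, and a Kernel That Makes Them Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional flows of the maximum mean discrepancy (MMD) freeze the observations and move the unknowns along the gradient of the joint discrepancy. We study whether they reach the posterior. For the negative distance kernel the answer is no, in every dimension of the unknown and of the observation. For an open set of joint distributions, the flow from a Gaussian latent distribution ignores the observation and stays near the prior, for all large times and all large particle numbers. This happens already for linear inpainting with a mixture of two Gaussians as prior. We then multiply the one-dimensional distance kernel by an ultrametric kernel in the condition. The resulting flow, run one coordinate at a time, converges for every joint distribution, in every dimension and from every initialization.

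## 1 Introduction

In a Bayesian inverse problem, one wants to sample from the posterior $P_{X|Y=y}$ of an unknown $X\in\mathbb R^d$ given an observation $Y\in\mathbb R^n$. Often only samples of $P_{X,Y}$ are available. Hagemann et al. (2024), following Du et al. (2023) and Hertrich et al. (2024), attach a latent particle to each observed value. They move these particles so as to decrease the MMD to the joint samples.

Their analysis shows that the dynamics is a Wasserstein gradient flow, and that a small joint discrepancy gives a small posterior error under regularity assumptions. To conclude, one needs the flow to drive the discrepancy to zero. For this step they rely on the numerical observation that the particles approach the global minimizer. We show that the step fails, and we give a kernel for which it holds as the number of particles grows.

**Contributions.**

- For all $d,n\ge1$, we prove that the conditional flow with negative distance kernel is inconsistent on an open set of joint distributions (Theorem 2). The prior has two modes, and the mode in which a particle ends is decided by its latent variable rather than by the observation. Neither more time nor more particles remove the error.
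- To follow the flow from its Gaussian initialization, we prove uniqueness and convergence of the unconditional flow towards two equal point masses in every dimension (Proposition 4).
- We construct a conditional MMD flow that is consistent for every joint distribution (Theorem 6). Its kernel does not depend on the number of particles, and it needs no noise, reweighting or regularity of the target.

**Related work.** The convergence results known to us concern unconditional flows. On the line, the flow with negative distance kernel converges (Di Francesco et al., 2014; Duong et al., 2026). Global convergence is also known for Coulomb kernels on compact spaces (Boufadène & Vialard, 2025; Chizat et al., 2026) and for uniform targets on closed manifolds (Lin & Rigollet, 2026). For smoother kernels and general targets, there are conditional or local results (Arbel et al., 2019; Chizat et al., 2026).

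For the negative distance kernel in $\mathbb R^d$, Rosenzweig et al. (2026) prove well-posedness and mean-field limits for $L^p$ targets. They construct saddle points and obtain convergence under an assumed uniform density bound. Desai et al. (2026) obtain convergence by adding jumps.

Closest to our negative result, Choi & Seo (2026) construct a stable spurious critical point of the unconditional sliced Wasserstein loss in the plane. Like them, we combine the decay of the loss with a barrier in the velocity field. Our barrier is created by the frozen observations, and we prove that it is reached from the standard initialization.

Our positive result uses the coordinatewise construction of Rosenblatt (1952) and Knothe (1957). Its last step is a version of the domination principle behind the theorem of Martínez et al. (1994) on ultrametric matrices.

**Outline of the paper.** Section 2 defines the flows. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the appendix.

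## 2 MMD and Conditional Particle Flows

Let $|\cdot|$ be the Euclidean norm, $\mathcal P_p$ the probability measures with finite $p$-th moment, and $\mathcal W_p$ the Wasserstein distances. The MMD with negative distance kernel is given by
$$\mathcal D_K^2(\mu,\nu)=-\frac12\iint|z-z'|\,\mathrm d(\mu-\nu)(z)\,\mathrm d(\mu-\nu)(z').$$
It is a metric on $\mathcal P_1$, and convergence in $\mathcal D_K$ implies weak convergence (Modeste & Dombry, 2024). Since the inner integral is 2-Lipschitz, $\mathcal D_K^2\le\mathcal W_1$.

Set $e(z)=z/|z|$ and $e(0)=0$. Let $g(x,y)$ be the $x$-component of $e(x,y)$.

Let $(p_i,q_i)$ be independent samples of $P_{X,Y}$. Independently of them, draw independent $z_i\sim\gamma:=\mathcal N(0,I_d)$. The conditional MMD flow of Hagemann et al. (2024) is
$$\dot u\in-N\partial F(u),\quad u_i(0)=z_i,\qquad F(u)=\mathcal D_K^2\Big(\frac1N\sum_{i=1}^N\delta_{u_i,q_i},\frac1N\sum_{i=1}^N\delta_{p_i,q_i}\Big).\tag{1}$$
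If the $q_i$ are distinct, $F$ is the sum of the convex function $N^{-2}\sum_i|u_i-p_i|$ and a smooth function with bounded Hessian. Hence (1) has a unique solution, along which $F$ is nonincreasing.

The following notion treats particle flows, continuum flows and their perturbations together.

**Definition 1.** An *$\eta$-flow towards* $\nu\in\mathcal P_1(\mathbb R^{d+n})$ consists of an integrable random variable $Y$ and a process $(U_t)_{t\ge0}$ with Lipschitz paths and integrable $U_0$. With $\mu_t=P_{U_t,Y}$, we require that almost surely
$$|\dot U_t-g*(\mu_t-\nu)(U_t,Y)|\le\eta\quad\text{for a.e. }t,$$
and that $\mathcal D_K(\mu_t,\nu)\le\mathcal D_K(\mu_s,\nu)+\eta$ for $s\le t$.

With the uniform distribution on $\{1,\dots,N\}$ as probability space, the solution of (1) is a $1/N$-flow towards the empirical target. In general, we call the points of the probability space *particles*.

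## 3 Long-Time Behaviour of Conditional MMD Flows

### 3.1 Prior Versus Posterior

Let $a$ be the first unit vector of $\mathbb R^d$ and $\pi=\frac12(\delta_a+\delta_{-a})$. Set $S(z)=a$ if $z\cdot a\ge0$, and $S(z)=-a$ otherwise.

Fix $\beta_+,\beta_-\in\mathcal P_2(\mathbb R^d\times\mathbb R^n)$ whose second marginals have mean zero. Let $\nu_\varepsilon$ be the equal mixture of the pushforwards of $\beta_\pm$ under
$$(x,w)\mapsto(\pm a+\varepsilon x,\ \varepsilon w).$$
Let $\alpha$ be the second marginal of $\frac12(\beta_++\beta_-)$. We assume
$$\ell:=M_\alpha-M_\beta>0,\qquad M_\alpha=\int|w|^2\,\mathrm d\alpha,\quad M_\beta=\int(|x|^2+|w|^2)\,\mathrm d\beta_+.\tag{2}$$
In words, the mode at $a$ is more concentrated than the observations as a whole.

**Theorem 2.** *Let $d,n\ge1$ and assume (2). For every $\theta>0$ there are $T,\eta>0$ with the following property. Let $0<\varepsilon\le\eta$, and let $(U,Y)$ be an $\eta$-flow towards $\nu$ with*
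$$\mathcal W_1(\nu,\nu_\varepsilon)\le\eta\varepsilon,\qquad\mathcal W_1(P_{U_0,Y/\varepsilon},\gamma\otimes\alpha)\le\eta.$$
*Then*
$$\mathbb P\big(|U_t-S(U_0)|>\theta\big)\le\theta\qquad\text{for all }t\ge T.\tag{3}$$

Here $\varepsilon$ is fixed while $t\to\infty$, so the failure is permanent. Let $d_{\rm BL}$ be the metric dual to the 1-Lipschitz functions bounded by one.

**Corollary 3.** *Assume (2) and let $0<\theta<1/4$. There are $T,\eta>0$ such that the following holds almost surely for the flow (1), whenever $\varepsilon\le\eta$, $\mathcal W_1(P_{X,Y},\nu_\varepsilon)<\eta\varepsilon$ and $P_Y$ has no atoms.*

*i) For all large $N$ and all $t\ge T$, at least $(\frac12-2\theta)N$ particles satisfy $|u_i(t)-p_i|\ge1$.*

*ii) For any times $t_N\ge T$, every weak limit point $\mu$ of $\frac1N\sum_i\delta_{u_i(t_N),q_i}$ has second marginal $P_Y$, and*
$$\mathbb E_{y\sim P_Y}\big[d_{\rm BL}(\mu(\cdot\,|\,y),\pi)\big]\le3\theta.$$

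Since $\mathcal W_1(P_X,\pi)=O(\varepsilon)$, the generated conditional distributions are close to the prior.

The idea of the proof is as follows. At first the observations barely affect the motion. The mode at $a$ therefore fills with particles whose rescaled observations have law $\alpha$. A particle with observation $\varepsilon w$ at distance $s\varepsilon$ from $a$, with $s$ large, is attracted by the target and repelled by the other particles. The leading terms cancel, and the remaining radial velocity is at most about
$$\frac{|w|^2+M_\beta}{4s^2}-\frac{|w|^2+M_\alpha}{4s^2}=-\frac{\ell}{4s^2}.$$
This points inwards regardless of $w$, so wrongly placed particles cannot leave.

### 3.2 The Unconditional Flow Towards Two Points

The first phase is described by the unconditional flow towards $\pi$. Because the target is atomic, the $L^p$ theory does not apply. Call a process $U$ with Lipschitz paths and laws $\rho_t$ a *weak solution* if $\rho_0=\gamma$ and, almost surely,
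$$|\dot U_t-e*(\rho_t-\pi)(U_t)|\le(\rho_t+\pi)(\{U_t\})\quad\text{for a.e. }t.\tag{4}$$
Its speed is then at most 2.

**Proposition 4.** *Let $d\ge1$. A weak solution exists, and there are maps $\Phi_t$ such that every weak solution satisfies $U_t=\Phi_t(U_0)$ almost surely. For $\gamma$-a.e. $z$ we have $\Phi_t(z)=S(z)$ for all large $t$. Moreover, $\liminf_{t\to\infty}\mathcal D_K(\rho_t,\pi)=0$.*

### 3.3 Consistent Conditional MMD Flows

The barrier arises because the Euclidean norm mixes $x$ and $y$. We now separate them. Consider first a scalar unknown in $[0,1]$ and a condition in $\mathbb R^m$ with law $\lambda$.

Let $\mathcal Q_0=\{\mathbb R^m\}$. For $l\ge1$, let $\mathcal Q_l$ consist of the half-open dyadic cubes of side $2^{-l}$ in $[-l,l)^m$ and the complement of $[-l,l)^m$. Shift all cells by a common vector so that their boundaries are $\lambda$-null. By Fubini's theorem, almost every shift works, so a random shift requires no knowledge of $\lambda$.

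Let $Q_l(y)\in\mathcal Q_l$ be the cell containing $y$. Fix any weights $\omega_l>0$ with $\sum_{l\ge0}\omega_l=1$. We define the *tree kernel*
$$K_{\rm tr}\big((x,y),(x',y')\big)=(1-\max\{x,x'\})\,\kappa(y,y'),\qquad\kappa(y,y')=\sum_{l\ge0}\omega_l\,1_{Q_l(y)=Q_l(y')}.$$
With $G_Q(x)=(\mu-\nu)([0,x]\times Q)$, its squared MMD is
$$\mathcal E(\mu,\nu)=\iint K_{\rm tr}\,\mathrm d(\mu-\nu)\,\mathrm d(\mu-\nu)=\sum_{l\ge0}\omega_l\sum_{Q\in\mathcal Q_l}\int_0^1G_Q(x)^2\,\mathrm dx\le2.$$
If $\mu$ and $\nu$ have the same second marginal, this is $\mathcal D_K^2$ with $|z-z'|$ replaced by $|x-x'|\kappa(y,y')$.

For an $N$-point empirical target $\nu_N$ and frozen conditions $y_1,\dots,y_N$, set
$$\mu_N=\frac1N\sum_i\delta_{u_i,y_i},\qquad F_N(u)=\mathcal E(\mu_N,\nu_N),\qquad u\in[0,1]^N.$$
With $\|u\|_N^2=\frac1N\sum_iu_i^2$, the slope of $F_N$ on $[0,1]^N$ is
$$|\partial F_N|(u)=\limsup_{u'\to u}\frac{(F_N(u)-F_N(u'))_+}{\|u-u'\|_N}.$$

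**Proposition 5.** *Let $\nu$ be a probability measure on $[0,1]\times\mathbb R^m$ with second marginal $\lambda$. Suppose that $\nu_N\to\nu$ and that the second marginals of $\mu_N$ converge to $\lambda$, both weakly. Then*
$$|\partial F_N|(u)\to0\quad\Longrightarrow\quad F_N(u)\to0\quad\Longrightarrow\quad\mu_N\to\nu\ \text{ weakly}.$$

Call $u:[0,\infty)\to[0,1]^N$ a *descent curve* if $F_N(u(t))$ is nonincreasing and $\int_0^\infty|\partial F_N|^2(u(t))\,\mathrm dt\le4$. Gradient flows in the sense of curves of maximal slope are descent curves, and so is the constant curve at any local minimizer. So is the piecewise constant implicit Euler scheme with any step size $\tau>0$. Indeed, its iterates satisfy $|\partial F_N|(u^k)\le\|u^k-u^{k-1}\|_N/\tau$ (Ambrosio et al., 2008, Lemma 3.1.3) and $\sum_k\|u^k-u^{k-1}\|_N^2/(2\tau)\le2$.

Now let $X\in[0,1]^d$. This is no restriction, since a sigmoid can be applied to each coordinate. The *triangular flow* performs the following stage for $j=1,\dots,d$.

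1. The targets are the values $p_i^j$, with conditions $(q_i,p_i^1,\dots,p_i^{j-1})$.
2. The particles carry the frozen conditions $(q_i,u_i^1,\dots,u_i^{j-1})$.
3. A descent curve is run for time $t_N$, and its endpoint defines $(u_i^j)_{i=1}^N$.

**Theorem 6.** *Let $P_{X,Y}$ be any probability measure on $[0,1]^d\times\mathbb R^n$. Almost surely, for all initializations, all descent curves and all $t_N\to\infty$, the output of the triangular flow satisfies*
$$\frac1N\sum_{i=1}^N\delta_{u_i,q_i}\to P_{X,Y}\quad\text{weakly}.$$

Thus the conditional distributions of the limit are exactly the posteriors, in contrast to Corollary 3 ii).

## 4 Examples

**Inpainting.** Let $d\ge2$ and mask the first pixel:
$$X\sim\tfrac12\mathcal N(a,\varepsilon^2I_d)+\tfrac12\mathcal N(-a,9\varepsilon^2I_d),\qquad Y=(X_2,\dots,X_d)+\varepsilon\xi,$$
where $\xi$ is independent standard Gaussian noise. Then $M_\alpha=6(d-1)$ and $M_\beta=d+2(d-1)$, so $\ell=3d-4>0$.

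Given the component, $Y/\varepsilon$ has law $\mathcal N(0,2I)$ or $\mathcal N(0,10I)$. By the Bhattacharyya bound, the posterior identifies the component with error probability at most $\frac12(5/9)^{(d-1)/4}$, for every $\varepsilon$. For small $\varepsilon$, the flow (1) instead chooses the component essentially by a fair coin. Multiplying $Y$ by a fixed weight $b\ge1$ gives $\ell=4b^2(d-1)-d>0$, so the failure persists for small $\varepsilon$.

**Signal-dependent noise.** For any $d,n\ge1$, let $X\sim\pi$. Let $Y\sim\mathcal N(0,\varepsilon^2I_n)$ if $X=a$, and $Y\sim\mathcal N(0,4\varepsilon^2I_n)$ otherwise. Then $\ell=3n/2$. This covers $d=1$, where the unconditional flow converges.

## 5 Conclusion

Descending the joint energy distance with frozen observations is not a consistent posterior sampler in any dimension. With a tree kernel and one coordinate at a time, the same principle is consistent for every joint distribution.

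**Limitations.** Both theorems use compactness, so they give no explicit $\eta$ and no rate. Theorem 2 requires the spread of the observations to be small compared with the distance between the modes. It does not cover observation weights tuned to the individual problem, such as weights of order $1/\varepsilon$. The triangular flow needs $d$ consecutive stages. We analyse the particle dynamics and not its subsequent approximation by neural networks.

## A Supplement to Section 3

### A.1 Preliminaries

Primes on random variables and events denote independent copies, and $\mathbb E'$ is the expectation over the copy. For $q\ne0$,
$$|e(p)-e(q)|\le2|p-q|/|q|.\tag{5}$$
This remains true if $e(0)$ is replaced by any vector of norm at most one. For $x\ne0$ and $t\ge0$, set
$$\Delta(x,x',w)=1-e(x)\cdot g(x-x',w)\in[0,2],\qquad\psi(t)=\min\{2,\ t^2/2+2t^3\}.$$
The function $\Delta$ is invariant under a common positive scaling of its arguments.

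**Lemma 7.** *Let $(V,W)$ be a random vector in $\mathbb R^d\times\mathbb R^n$.*

*i) We have*
$$\frac{|w|^2}{2\big((|x|+|x'|)^2+|w|^2\big)}\le\Delta(x,x',w)\le\psi\Big(\frac{|(x',w)|}{|x|}\Big).$$

*ii) If $V\ne0$ on an event $A$, then $\mathbb E[1_A1_{A'}\Delta(V,V',W-W')]\ge\mathbb P(A)^2/4$.*

*iii) If $P_V$ has no atoms, then $(e*P_V)(V)$ has mean zero and second moment at least $1/3$.*

*iv) If $V$ is integrable, then $\mathcal D_K^2(P_V,\delta_0)\ge\frac14\int_0^\infty\mathbb P(|V|>s)^2\,\mathrm ds$.*

*Proof.* i) The lower bound follows from $\Delta\ge1-|g(x-x',w)|$ and $\sqrt{1-t}\le1-t/2$. For the upper bound, let $t=|(x',w)|/|x|$. The case $t\ge1$ is trivial. If $t<1$, the angle between $(x,0)$ and $(x-x',w)$ has cosine at least $\sqrt{1-t^2}\ge1-t^2/2-t^4/2$.

ii) Since $g$ is odd,
$$\Delta(V,V',W-W')+\Delta(V',V,W'-W)\ge2-|e(V)-e(V')|.$$
Conditionally on $A\cap A'$, the vectors $e(V),e(V')$ are i.i.d. unit vectors. Their mean distance is therefore at most $\sqrt2$, and $1-1/\sqrt2\ge1/4$.

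iii) The mean vanishes because $e$ is odd. The second moment is the expected cosine of one angle of the triangle formed by three independent copies. The three cosines of a possibly degenerate triangle with distinct vertices sum to at least one.

iv) We have $2\mathcal D_K^2(P_V,\delta_0)=\mathbb E[|V|+|V'|-|V-V'|]$, and
$$|V|+|V'|-|V-V'|\ge\min\{|V|,|V'|\}\,\big(2-|e(V)-e(V')|\big).$$
Write the minimum as $\int_0^\infty1_{|V|>s}1_{|V'|>s}\,\mathrm ds$ and argue as in ii). ∎

We also use the regularized equation
$$\dot U^k_t=e_k*(\rho^k_t-\pi)(U^k_t),\qquad e_k(x)=\frac{x}{\sqrt{|x|^2+k^{-2}}},\quad\rho^k_t=P_{U_t^k},\quad\rho^k_0=\gamma.\tag{6}$$
It has a unique solution because $e_k$ is bounded, smooth and Lipschitz (Dobrushin, 1979).

**Lemma 8.** *Let $(U^k,Y^k)$ be $\eta_k$-flows towards $\nu_k$, with $\eta_k\to0$. Suppose that $\nu_k\to\pi\otimes\delta_0$ and $P_{U_0^k,Y^k}\to\gamma\otimes\delta_0$ weakly. Then the laws of the paths $U^k$ are tight, and every limit point is a weak solution. The same holds for the solutions of (6).*

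*Proof.* The speeds are uniformly bounded, which gives tightness. By Skorokhod's theorem, we may assume along a subsequence that $U^k\to U$ locally uniformly and $Y^k\to0$, almost surely. We represent the $\nu_k$ by almost surely convergent variables as well.

Fix a particle and a time. Its interaction with a point whose limit $x'$ differs from $U_t$ converges to $e(U_t-x')$. All other interactions have norm at most one. By Fatou's lemma, for every unit vector $\xi$ and $t_1<t_2$,
$$\xi\cdot(U_{t_2}-U_{t_1})\le\int_{t_1}^{t_2}\Big[\xi\cdot e*(\rho_t-\pi)(U_t)+(\rho_t+\pi)(\{U_t\})\Big]\,\mathrm dt.$$
Differentiating for a countable dense set of $\xi$ gives (4). ∎

### A.2 Proof of Proposition 4

Write $x=(x_1,x^\perp)$ and $\zeta(x)=\min\{1,|x-a|,|x+a|\}$. A particle is *free* if $\zeta(U_t)>0$, and *absorbed* otherwise. A measure is *symmetric* if it is invariant under all orthogonal maps preserving $\{\pm a\}$.

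**1. A symmetric solution.** For $d\ge2$, let $U$ be a limit of solutions of (6), realized as an almost sure limit. By uniqueness for (6), each $\rho_t$ is symmetric. Equation (6) is the gradient flow of the discrepancy with kernel $-\sqrt{|x-x'|^2+k^{-2}}$, which differs from $\mathcal D_K^2$ by at most $1/k$. Its energy identity and lower semicontinuity give
$$\mathcal D_K^2(\rho_t,\pi)+\int_0^t\mathbb E|\dot U_s|^2\,\mathrm ds\le\mathcal D_K^2(\gamma,\pi).\tag{7}$$

For $d=1$, let $\Gamma$ be the distribution function of $\gamma$. Move $z$ with velocity $2\Gamma(z)-1$ if $0<z<1$, and with velocity $2\Gamma(z)-2$ if $z>1$. Stop it at $1$, and treat $z<0$ symmetrically. The order of the free particles is preserved, so they satisfy (4). The absorbed particles satisfy it because $|e*(\rho_t-\pi)(\pm1)|\le1/2$.

This solution has the asserted long-time behaviour. Its free part has density at most one, since the motion expands distances in each component of $\mathbb R\setminus\{\pm1\}$. At all times, the free part charges both $(-1,1)$ and the complement of $[-1,1]$.

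In both cases, let $\rho_t^f$ be the free part of $\rho_t$ and $2b_t$ its mass. By symmetry,
$$\rho_t-\pi=\rho_t^f-2b_t\pi.$$
In Steps 2–4 we work on a bounded time interval $[0,T]$, and constants may depend on $T$.

**2. The atoms capture nearby particles.** We claim that there are $c,r_0\in(0,1/4]$ such that
$$e(x-a)\cdot e*(\tilde\rho-\pi)(x)+\tilde\rho(\{x\})\le-c\tag{8}$$
whenever $0<|x-a|\le r_0$ and $\mathcal W_\infty(\tilde\rho,\rho_t)\le r_0$ for some $t\le T$. The analogous claim at $-a$ follows by symmetry.

As $x\to a$ and $\tilde\rho\to\rho_t$ weakly, the upper limit of the left side is at most $-b_t+|f|$, where
$$f=\int e(a-x')\,\mathrm d\rho_t^f-b_ta=\Big(\frac12\int\chi\,\mathrm d\rho_t^f-b_t\Big)a,\qquad\chi(x')=\frac{1-x_1'}{|a-x'|}+\frac{1+x_1'}{|a+x'|}.\tag{9}$$
Here we used symmetry. We have $0\le\chi\le2$, with strict inequalities when $x'^\perp\ne0$.

If $d\ge2$, the particles with $|U_0^\perp|>2t$ are off the axis at time $t$. If $d=1$, then $\chi=2$ on $(-1,1)$ and $\chi=0$ outside $[-1,1]$, and both sets are charged. Hence $|f|<b_t$ in both cases. Compactness of $[0,T]$ and weak continuity of $\rho_t$ prove (8).

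Thus a free particle within distance $r_0$ of an atom approaches it with speed at least $c$, and absorbed particles stay absorbed. For a particle that is free at time $t$, this gives
$$\zeta(U_s)\ge c'\big(\zeta(U_t)+t-s\big),\qquad s\le t\le T.\tag{10}$$

**3. Density bounds for $d\ge2$.** Since $0\le\operatorname{div}e_k(x)\le d/|x|$, the densities in (6) satisfy
$$\rho_t^k(U_t^k)\le\exp\Big(d\int_0^t\zeta(U_s^k)^{-1}\,\mathrm ds\Big).$$
On the free particles, (10) bounds the limit of the right side by $C\zeta(U_t)^{-M}$ for some $M\ge1$.

Let $B$ be an open ball at positive distance from $\pm a$, and put $c_B=2C\sup_B\zeta^{-M}$. Fatou's lemma yields
$$\rho_t(B)\le\liminf_k\mathbb P\big(U_t^k\in B,\ \rho_t^k(U_t^k)\le c_B\big)\le c_B\operatorname{vol}(B).$$
So $\rho_t^f$ has a density bounded by $C\zeta^{-M}$, with a new constant $C$.

Consequently, $v_t=e*(\rho_t-\pi)$ and its spatial derivative are continuous in $(t,x)$ for $x\ne\pm a$. Particles follow the classical flow of $v_t$ until absorption, so $U_t=\Phi_t(U_0)$. By symmetry, this flow preserves the axis and the hyperplane $\{x_1=0\}$. In particular, absorption can only occur at $S(U_0)$.

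Put $H_t(x)=\int|x-x'|^{-1}\,\mathrm d(\rho_t-\pi)(x')$. Since $\pi$ lives on the axis,
$$\operatorname{div}v_t=(d-1)H_t,\qquad v_t^\perp(x)=H_t(x)x^\perp-\int\frac{x'^\perp}{|x-x'|}\,\mathrm d\rho_t(x').$$
By Liouville's formula, $H_t$ cancels in the following derivative. Along a free trajectory off the axis, with $x=U_t$,
$$\frac{\mathrm d}{\mathrm dt}\log\big(\rho_t^f(U_t)|U_t^\perp|^{d-1}\big)=-\frac{d-1}{|x^\perp|^2}\int\frac{x^\perp\cdot x'^\perp}{|x-x'|}\,\mathrm d\rho_t(x')\le-\int\frac{|x'^\perp|^2}{(|x|+|x'|)^3}\,\mathrm d\rho_t(x').\tag{11}$$
To see the inequality, let $A_\pm$ be the distances from $x$ to $(x_1',\pm x'^\perp)$. Then $A_-^2-A_+^2=4x^\perp\cdot x'^\perp$. The average of the integrand over these two points is therefore
$$\frac{2(x^\perp\cdot x'^\perp)^2}{A_+A_-(A_++A_-)}\ge\frac{(x^\perp\cdot x'^\perp)^2}{(|x|+|x'|)^3}.$$
Averaging over orthogonal transformations of $x'^\perp$ gives (11).

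It follows that $\rho_t^f\le C|x^\perp|^{1-d}$. A weighted geometric mean of our two density bounds gives $\rho_t^f\le C|x^\perp|^{-p}\zeta^{-1/4}$ for some $p<d-1$. We deduce
$$\rho_t^f(\zeta\le s)\le Cs^{3/4},\qquad\int\frac{\mathrm d\rho_t^f(x')}{|x-x'|}\le C\zeta(x)^{-1/2}.\tag{12}$$
The first bound follows by scaling. For the second, split the integral.

- If $|x-x'|\le\zeta(x)/2$, then $\zeta(x')\ge\zeta(x)/2$. Integrating $|x-x'|^{-1}$ in $x_1'$ gives at most $C\log(2/|x^\perp-x'^\perp|)$. By Hölder's inequality, this part is at most $C\zeta(x)^{-1/4}$.
- Otherwise $\zeta(x')\le3|x-x'|$, so $|x-x'|^{-1}\le\sqrt6\,(\zeta(x)\zeta(x'))^{-1/2}$. The first bound shows that $\int\zeta^{-1/2}\,\mathrm d\rho_t^f\le C$.

**4. Uniqueness.** Let $\tilde U$ be any weak solution, and realize $U_t=\Phi_t(\tilde U_0)$ on the same space. Suppose that $h=\tilde U-U$ vanishes up to time $t_0$. Take $t_0<t\le t_0+r_0/4$ and set
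$$J=\operatorname*{ess\,sup}\,\sup_{s\le t}|h_s|\le r_0.$$
Then (8) applies to both solutions. Once a particle is absorbed in either solution, $|h|$ cannot increase.

Consider a particle that is free in both solutions at time $s$. We split its interactions into three groups.

- The target and the particles absorbed in both solutions together attract it towards $\pm a$ with nonnegative weights, since $\rho_s(\{a\})=\rho_s(\{-a\})\le1/2$. As $e$ is monotone, they contribute nonpositively to $h\cdot\dot h$.
- The particles that are free for $U$ change the velocity by at most $CJ\zeta(U_s)^{-1/2}$, by (5) and (12). For $d=1$, use instead the bound $2\rho_s^f([U_s-2J,U_s+2J])\le8J$.
- By (8), a particle absorbed only for $U$ was free for $U$ at time $(s-J/c)_+$, when it was within $2J/c$ of an atom. These particles have mass at most $C\sqrt J$. Each of their interactions changes by at most $\min\{2,4J/\zeta(U_s)\}\le\sqrt{8J/\zeta(U_s)}$.

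Hence $\frac{\mathrm d}{\mathrm ds}|h_s|\le CJ\zeta(U_s)^{-1/2}$ up to the time $t_1$, defined as the minimum of $t$ and the two absorption times. By (10), $\zeta(U_s)\ge c'(t_1-s)$. Integration gives $J\le CJ\sqrt{t-t_0}$, so $J=0$ if $t-t_0$ is small. Iterating proves uniqueness.

**5. Convergence for $d\ge2$.** The function $b_t$ is nonincreasing. Suppose that its limit is positive. Set
$$I_t=\int|v_t|^2\,\mathrm d\rho_t^f,\qquad A_j=\{|x|\le j,\ |x^\perp|\ge1/j\}.$$
By (7), $I_t$ is integrable on $(0,\infty)$. We claim that $\liminf_{t\to\infty}(\rho_t(A_j)+I_t)=0$ for every $j$.

Otherwise $\int_0^\infty\rho_t(A_j)(1+t)^{-1}\,\mathrm dt=\infty$. For $|U_t|\ge2$, Lemma 7 i) gives $\frac{\mathrm d}{\mathrm dt}|U_t|\le3|U_t|^{-2}$, so $|U_t|^3\le C(1+|U_0|^3+t)$. By (11), $\rho_t^f(U_t)|U_t^\perp|^{d-1}\to0$ for almost every particle that is never absorbed. For each $s>0$,
$$\rho_t(A_j)\le s\operatorname{vol}(A_j)+\mathbb P\big(U_t\in A_j,\ \rho_t^f(U_t)>s\big),$$
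and the last term tends to zero. Thus $\rho_t(A_j)\to0$ and $\liminf I_t>0$, a contradiction.

By (7) and Lemma 7 iv), the measures $\rho_t^f/(2b_t)$ are tight. Along suitable times we therefore obtain atomless symmetric probability measures $\bar\rho_j\to\bar\rho$ such that $\bar\rho$ lives on the axis and
$$\int|e*(\bar\rho_j-\pi)|^2\,\mathrm d\bar\rho_j\to0.\tag{13}$$

Suppose that $\bar\rho$ has an atom of mass $m>0$ at $x_0$. Choose balls $B_j$ shrinking to $x_0$ with $\bar\rho_j(B_j)\to m$, and let $\lambda_j$ be the normalized restriction of $\bar\rho_j$ to $B_j$. With $f=e*(\bar\rho-\pi)(x_0)$, we have uniformly on $B_j$
$$e*(\bar\rho_j-\pi)(x)=m\,(e*\lambda_j)(x)-\pi(\{x_0\})\,e(x-x_0)+f+o(1).$$

- If $x_0\ne\pm a$, Lemma 7 iii) shows that this field has second moment at least $m^2/3-o(1)$ under $\lambda_j$.
- If $x_0=\pm a$, the computation (9) gives $|f|\le\frac12-m$. By Lemma 7 ii), the component along $e(x-x_0)$ has $\lambda_j$-mean at most $\frac34m-\frac12+|f|+o(1)\le-m/4+o(1)$.

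Both cases contradict (13), so $\bar\rho$ has no atoms. We can then pass to the limit in (13). With $\bar F$ the distribution function of $\bar\rho$ along the axis, we obtain $2\bar F(x_1)-1\in\{-1,0,1\}$ for $\bar\rho$-a.e. $x$. This is impossible, since $\bar F(x_1)$ is uniformly distributed. Hence $b_t\to0$, and almost every particle is absorbed.

Finally, let $V\sim\rho_t^f/(2b_t)$ and $X\sim\pi$ be independent. Since $V\cdot e(V-X)\ge|V-X|-1$ and $\mathbb E|X-X'|=1$,
$$\frac{\mathrm d}{\mathrm dt}\frac12\mathbb E|U_t|^2=4b_t^2\Big(\frac12\mathbb E|V-V'|-\mathbb E[V\cdot e(V-X)]\Big)\le-\mathcal D_K^2(\rho_t,\pi)+2b_t^2.$$
The second moment is nonnegative, so $\liminf_t\mathcal D_K(\rho_t,\pi)=0$. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** We may assume $\theta<1$. It suffices to find $T$ such that, for every sequence of flows satisfying the hypotheses with $\eta=\eta_k\to0$, the bound (3) holds for large $k$.

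We drop the index $k$ and always take it large. The terms $o(1)$ refer to $k\to\infty$ and are uniform over times and particles. Set
$$V_t=(U_t-a)/\varepsilon,\qquad W=Y/\varepsilon.$$

**1. Constants.** Choose $L\ge1$ with $\alpha(|w|=L)=0$ and $\int_{|w|>L}|w|^2\,\mathrm d\alpha<\min\{\ell/16,\theta/4\}$. Put
$$\vartheta=\min\Big\{\frac\theta8,\frac{\ell}{160L^2}\Big\},\qquad\Psi(s,w)=\frac12\int\psi\Big(\frac{|(x',w-w')|}{s}\Big)\,\mathrm d\beta_+(x',w').$$
By dominated convergence, $s^2\Psi(s,w)\to\frac14(|w|^2+M_\beta)$ as $s\to\infty$, uniformly for $|w|\le L$. Choose $r>0$ and then $R\ge2r/\vartheta$ such that, for $|w|\le L$ and $s\ge R$,
$$\Psi(r,w)\le\frac\vartheta{32},\qquad s^2\Psi(s,w)+\frac{8L^4}{R^2}\le\frac{|w|^2+M_\beta}4+\frac\ell{16}.\tag{14}$$

Let $\delta=\min\{\vartheta/32,\ \ell/(128R^2)\}$, and let $O$ be the open ball of radius $\delta/7$ around $(-a,0)$. There is $\delta'>0$ such that $\mathcal D_K(\mu,\pi\otimes\delta_0)\le\delta'$ implies $\mu(O)\ge\frac12-\delta/7$. By Proposition 4, we can choose $T_0$ with
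$$\mathcal D_K(\rho_{T_0},\pi)<\delta',\qquad\gamma(\Phi_{T_0}\ne S)<\vartheta/2.$$
Set $T=T_0+1$.

**2. The radial velocity.** By Lemma 8 and Proposition 4, $(U_0,W,U_{T_0})$ converges in law to $(Z,\bar W,\Phi_{T_0}(Z))$, where $(Z,\bar W)\sim\gamma\otimes\alpha$. Since the speeds are at most 3, $\mu_{T_0}\to\rho_{T_0}\otimes\delta_0$ in $\mathcal W_1$. Also $\nu\to\pi\otimes\delta_0$ in $\mathcal W_1$. The second condition in Definition 1 therefore gives
$$\mu_t(O)\ge\tfrac12-\delta/7\qquad\text{for all }t\ge T_0.\tag{15}$$

Consider a particle with $|W|\le L$, $|U_t-a|\le1$ and $|V_t|\ge s\ge r$. Let $A$ be any event on which $|U_t-a|\le1$. We claim that, for a.e. such $t\ge T_0$,
$$\frac{\mathrm d}{\mathrm dt}|U_t-a|\le-\mathbb E'\big[1_{A'}\Delta(V_t,V_t',W-W')\big]+\Psi(s,W)+\delta.\tag{16}$$
Since $\mu_t$ and $\nu$ have the same mass, the left side equals
$$\int\Delta(U_t-a,x'-a,Y-y')\,\mathrm d(\nu-\mu_t)(x',y')+o(1).$$

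On $O$, the integrand differs from its value at the centre by at most $2\delta/7$, by (5). Since $\nu(O)\to\frac12$, (15) bounds the integral over $O$ by $6\delta/7+o(1)$.

Outside $O$, we use $\Delta\ge0$ to discard all of $\mu_t$ except the particles in $A$. The restriction of $\nu$ to $O^c$, centred at $(a,0)$ and rescaled by $1/\varepsilon$, converges weakly to $\beta_+/2$. The integrands defining $\Psi(s,w)$, $s\ge r$, are uniformly bounded and uniformly Lipschitz. By Lemma 7 i), this part of $\nu$ thus contributes at most $\Psi(s,W)+o(1)$. This proves (16).

Now let $A$ be a fixed event on which $|W|\le L$, and set
$$\Lambda_A(t)=\mathbb E\big[1_A(|U_t-a|-r\varepsilon)_+\big],\qquad\tau_A(t)=\mathbb P\big(A\cap\{|V_t|>r\}\big).$$
Apply (16) with $s=r$ and the event $A\cap\{|V_t|>r\}$, and use Lemma 7 ii). As long as $|U_t-a|\le1$ on $A$, we obtain
$$\dot\Lambda_A\le-\tau_A^2/4+\vartheta\tau_A/16.\tag{17}$$

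**3. Entering the trap.** Let
$$C_0=\{S(U_0)=a,\ |W|\le L\},\qquad C_1=C_0\cap\{|U_{T_0}-a|<\vartheta^2/128\}.$$
The convergence in Step 2 gives $\mathbb P(C_0\setminus C_1)\le\vartheta/2$. Moreover, $\alpha$ has mean zero, and $|w-w'|^2\le4|w'|^2$ for $|w|\le L<|w'|$. The choice of $L$ therefore gives
$$\mathbb E\big[1_{C_0}|w-W|^2\big]\ge\tfrac12(|w|^2+M_\alpha)-\ell/8\qquad\text{for }|w|\le L.\tag{18}$$

During $[T_0,T_0+\frac14]$, the particles of $C_1$ stay within distance one of $a$. If $\tau_{C_1}\ge\vartheta/2$ throughout this interval, then (17) decreases $\Lambda_{C_1}$ by at least $\vartheta^2/128$. This exceeds its initial value. So $\tau_{C_1}(t_1)<\vartheta/2$ at some time $t_1$ in the interval. The event
$$C=C_1\cap\{|V_{t_1}|\le r\}$$
then satisfies $\mathbb P(C_0\setminus C)\le\vartheta$ and $\Lambda_C(t_1)=0$.

**4. No particle of $C$ escapes.** Consider the maximal time interval starting at $t_1$ on which $|V_t|\le2R$ almost surely on $C$. There $\Lambda_C\le2R\varepsilon\tau_C$. By (17), $\Lambda_C$ cannot increase while $\Lambda_C\ge R\varepsilon\vartheta/2$. Hence
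$$\mathbb E[1_C|V_t|]\le r+R\vartheta/2\le\vartheta R.\tag{19}$$

Take a particle of $C$ with $s=|V_t|\in[R,2R]$. On $C'$, Lemma 7 i) and the inequality $1/(1+u)\ge1-u$ give
$$2s^2\Delta(V_t,V_t',W-W')\ge|W-W'|^2-4L^2\Big(\frac{4|V_t'|}R+\frac{4L^2}{R^2}\Big).$$
Using (18), (19) and $\mathbb P(C_0\setminus C)\le\vartheta$, we get
$$s^2\,\mathbb E'\big[1_{C'}\Delta(V_t,V_t',W-W')\big]\ge\frac{|W|^2+M_\alpha}4-\frac\ell{16}-10L^2\vartheta-\frac{8L^4}{R^2}.$$
Inserting this and (14) into (16) yields
$$s^2\frac{\mathrm d}{\mathrm dt}|U_t-a|\le-\frac\ell4+\frac\ell8+10L^2\vartheta+4R^2\delta\le-\frac\ell{32}<0.$$
Thus $|V_t|\le R$ on $C$ throughout the interval. Since the speeds are bounded, the interval is $[t_1,\infty)$.

**5. Conclusion.** Let $t\ge T$. The particles of $C$ are within $R\varepsilon\le\theta$ of $S(U_0)=a$. They make up $\{S(U_0)=a\}$ up to probability $\theta/4+o(1)$.

By (15), the event $\{(U_t,Y)\in O\}$ has probability at least $\frac12-\delta/7$, and it is disjoint from $C$. Up to probability $\theta/4+o(1)$, its particles have $S(U_0)=-a$, and they lie within $\theta$ of this point. Altogether, the probability in (3) is at most $\theta/2+\delta/7+o(1)\le\theta$. ∎

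**Proof of Corollary 3.** The empirical measures of $(p_i,q_i)$ and of $(z_i,q_i/\varepsilon)$ converge almost surely in $\mathcal W_1$. Since $\mathcal W_1(P_{Y/\varepsilon},\alpha)<\eta$, Theorem 2 applies to (1) for all large $N$.

Let $Z\sim\gamma$ be independent of $X$. After decreasing $\eta$, we have $\mathbb P(|S(Z)-X|\ge3/2)>\frac12-\theta$. The law of large numbers and (3) give i).

For ii), pass to a further subsequence along which the empirical measures of $(z_i,q_i,u_i(t_N))$ converge to the law of some $(Z,Y,U)$. Then $S(Z)\sim\pi$ is independent of $Y$, and $\mathbb P(|U-S(Z)|>\theta)\le\theta$ by the portmanteau theorem. The expectation in ii) is therefore at most $\mathbb E\min\{2,|U-S(Z)|\}\le3\theta$. ∎

### A.4 Proofs of Proposition 5 and Theorem 6

**Proof of Proposition 5.** Assume that $|\partial F_N|(u)\to0$. Write $G_Q^N$ for the functions $G_Q$ of $\mu_N-\nu_N$, and set
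$$v_N(x,y)=\sum_l\omega_l\,G^N_{Q_l(y)}(x)\in[-1,1].$$

**1. First-order conditions.** Let $A$ be a set of $sN$ particles, none of them at $1$. Shifting them to the right by a small $h>0$ is a displacement of norm $h\sqrt s$. Expanding the squares in $\mathcal E$ shows that $F_N$ changes by at most
$$h\Big(-\frac2N\sum_{i\in A}v_N(u_i,y_i)+s^2\Big).$$

Fix $\theta>0$. Both second marginals converge to $\lambda$, so $v_N(1,\cdot)\to0$ uniformly. For large $N$, no particle with $v_N(u_i,y_i)\ge\theta$ is therefore at $1$. If there were at least $\theta N$ such particles, shifting $\lceil\theta N\rceil$ of them would give $|\partial F_N|\ge\theta^{3/2}-o(1)$.

The same argument applies to left shifts and the left limits $v_N(u_i-,y_i)$, where $v_N(0-,\cdot)=0$. Hence
$$\frac1N\sum_i\epsilon_i\to0,\qquad\epsilon_i:=\max\{v_N(u_i,y_i),0\}+\max\{-v_N(u_i-,y_i),0\}.\tag{20}$$

**2. Rank coordinates.** List the distinct positions of all $N$ particles and $N$ targets in increasing order. Assign to them consecutive intervals $I_x\subset[0,2]$, where $N|I_x|$ is the number of particles and targets at $x$. Spread each particle and each target uniformly over its interval, keeping its condition. This gives probability measures $\hat\mu_N,\hat\nu_N$ on $[0,2]\times\mathbb R^m$ whose first marginals sum to Lebesgue measure.

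Define $\hat G_Q^N$ and $\hat v_N$ from these measures as before. They are 1-Lipschitz in $s\in[0,2]$, and we extend them by constants outside this interval. On $I_x$, they interpolate linearly between the values of $G_Q^N$ and $v_N$ at $x-$ and at $x$.

Along a subsequence, $\hat\mu_N\to\hat\mu$ and $\hat\nu_N\to\hat\nu$. Both limits have second marginal $\lambda$ and first marginal at most Lebesgue measure. The cell boundaries are null, so $\hat G_Q^N\to\hat G_Q$ and $\hat v_N\to\hat v$ uniformly, and $\hat v$ is continuous off these boundaries.

For almost every $s$, all $\hat G_Q$ are differentiable at $s$. For such $s$, we have $\partial_s\hat v(s,y)=\sum_l\omega_l\hat G'_{Q_l(y)}(s)$ for every $y$. Steps 3 and 4 prove that
$$\partial_s\hat v\le0\qquad\hat\mu\text{-a.e.}\tag{21}$$

**3. Points where $\hat v\ne0$.** For $h>0$, set
$$\Xi_h(s,y)=\min\big\{|\hat v(s,y)|-2h,\ \ \hat v(s+h,y)-\hat v(s,y),\ \ \hat v(s,y)-\hat v(s-h,y)\big\},$$
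and define $\Xi_h^N$ likewise. Let $s\in I_{u_i}$. If $|I_{u_i}|\le2h$, the first entry of $\Xi_h^N(s,y_i)$ is at most $\epsilon_i$. Otherwise one of $s\pm h$ lies in $I_{u_i}$, and the corresponding entry is at most $\epsilon_i$ by linearity.

By (20), $\Xi_h\le0$ holds $\hat\mu$-a.e. for all rational $h>0$. At a point with $\hat v\ne0$ and $\partial_s\hat v>0$, however, $\Xi_h>0$ for all small $h$. Such points are therefore $\hat\mu$-null.

**4. Points where $\hat v=0$.** For $j\in\mathbb N$, let $Z_j$ be the set of $(s,y)$ such that $\hat v(s,y)=0$ and
$$\hat v(s',y)\ge(s'-s)/j\qquad\text{for }s\le s'\le\min\{s+1/j,2\}.$$
These sets cover all zeros with positive derivative.

Let $Q\in\mathcal Q_l$ and $\bar\omega_l=\sum_{l'>l}\omega_{l'}$. Every subcell $Q'$ of $Q$ satisfies $|\hat G_{Q'}|\le\lambda(Q)$. If $(s,y),(s',y')\in Z_j$ with $y,y'\in Q$ and $0\le s'-s\le1/j$, it follows that
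$$(s'-s)/j\le\hat v(s',y)-\hat v(s',y')\le2\lambda(Q)\bar\omega_l.$$
Divide $[0,2]$ into $2j$ intervals of length $1/j$. The projection of $Z_j\cap([0,2]\times Q)$ meets each of them in a set of diameter at most $2j\lambda(Q)\bar\omega_l$. Summing over the intervals and over $Q$ gives $\hat\mu(Z_j)\le4j^2\bar\omega_l$. Letting $l\to\infty$ proves (21).

**5. Domination.** Disintegrate $\hat\mu=\mathrm ds\,\hat\mu_s(\mathrm dy)$ and $\hat\nu=\mathrm ds\,\hat\nu_s(\mathrm dy)$, and put $\sigma_s=\hat\mu_s-\hat\nu_s$. For almost every $s$, we have $\hat G_Q'(s)=\sigma_s(Q)$ for all cells, and (21) reads
$$\sum_l\omega_l\,\sigma_s(Q_l(y))\le0\qquad\text{for }\hat\mu_s\text{-a.e. }y.\tag{22}$$

We prove $\hat G_Q\equiv0$ by induction on the level $l\ge0$ of $Q$. Assume this for all lower levels, and suppose that $\sigma_s(Q)>0$ for such an $s$. Remove from $Q$ all maximal subcells of nonpositive $\sigma_s$-measure. These are countably many disjoint sets, so the remainder $D$ satisfies
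$$\hat\mu_s(D)\ge\sigma_s(D)\ge\sigma_s(Q)>0.$$
For $y\in D$, the terms of (22) below level $l$ vanish and all others are positive. This contradicts (22).

Hence $\hat G_Q'\le0$ almost everywhere. Since $\hat G_Q(0)=\hat G_Q(2)=0$, we get $\hat G_Q\equiv0$.

The argument applies to every subsequence, so $\sup_x|G_Q^N(x)|\to0$ for each cell. Dominated convergence gives $F_N(u)\to0$.

**6. The second implication.** Suppose that $F_N(u)\to0$. The sequence $\mu_N$ is tight. Every limit point $\mu$ satisfies $\mu([0,x]\times Q)=\nu([0,x]\times Q)$ for almost every $x$, and by right-continuity for all $x<1$. The identity holds at $x=1$ because the second marginals agree. These sets form a $\pi$-system, up to the empty set, that generates the Borel $\sigma$-algebra. Hence $\mu=\nu$. ∎

**Proof of Theorem 6.** Almost surely, the empirical measures of $(p_i,q_i)$ converge weakly to $P_{X,Y}$. On this event, we show by induction that the empirical measures of $(q_i,u_i^1,\dots,u_i^j)$ converge to the law of $(Y,X_1,\dots,X_j)$. The case $j=0$ is clear.

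Given the claim for $j-1$, stage $j$ satisfies the assumptions of Proposition 5. At some time in $[0,t_N]$, its descent curve has $|\partial F_N|^2\le4/t_N$. By the first implication, $F_N\to0$ at these times. By monotonicity, $F_N\to0$ at time $t_N$ as well. The second implication gives the claim for $j$, and $j=d$ is the assertion. ∎
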